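\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gen}{gen}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb E}
\newcommand{\tA}{\tilde A}
\newcommand{\tg}{\tilde g}
\newcommand{\nm}[1]{\langle #1\rangle}

\title{Fine-tuning without domain discrepancy:\\ A sharp generalization bound for the steady distribution of SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper improves the generalization bound of He and Tao for the super-model paradigm, in which pre-training and fine-tuning are modeled as two Ornstein-Uhlenbeck processes. Their complexity term has order $\sqrt{D/N}$, where $D$ is a domain discrepancy and $N$ is the size of the fine-tuning sample. We replace it by a term of order $\Gamma/N$, where $\Gamma$ is computed from the fine-tuning problem alone. The result covers all quadratic training losses and all bounded evaluation losses, with no condition on the tails of the gradients. For a common Hessian $A\in\mathbb R^{d\times d}$, batch size $b$ and learning rate $\eta$, it gives the rate $N^{-1/2}+(d+\sqrt{b\tr(A^{-1})/\eta})/N$. We prove a matching lower bound whenever $N>d$ and the diffusion relaxes within one epoch. We also show that the usual PAC-Bayesian bound can miss this rate by a power of $N$, even if its prior depends on the target distribution and on a held-out part of the sample.
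\end{abstract}

\section{Introduction}

Many learning systems are built by pre-training a large model on a source domain and fine-tuning it on a much smaller target sample. The small sample makes the second stage the main source of overfitting, so it matters which quantities control the generalization error there.

\citet{he2022} study this question through a diffusion model of stochastic gradient descent (SGD). Each stage has a quadratic loss and converges to a Gaussian steady distribution: $Q_{PT}=\mathcal N(0,\Sigma_{PT})$ in pre-training and $Q_{FT}=\mathcal N(\theta_{FT},\Sigma_{FT})$ in fine-tuning. Their main result (Theorem 2) says that, with probability at least $1-\delta$,
\begin{equation}\label{eq:source}
R(Q_{FT})\le \hat R(Q_{FT})+\sqrt{\frac{D+2\log(1/\delta)+2\log N+4}{4N-2}},
\end{equation}
where $R$ and $\hat R$ are the expected and empirical risks, and the domain discrepancy is\footnote{The log-determinant is printed with a plus sign in their paper. The proof requires $D=2\KL(Q_{FT}\|Q_{PT})$, which gives the sign shown here.}
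\[
D=\tr(\Sigma_{PT}^{-1}\Sigma_{FT}-I)-\log\det(\Sigma_{PT}^{-1}\Sigma_{FT})+\theta_{FT}^\top\Sigma_{PT}^{-1}\theta_{FT}.
\]

The proof of (\ref{eq:source}) uses only that the two distributions are Gaussian. The diffusion model contains more information. The gradients that move the minimizer when an example is deleted are the same gradients that generate the noise of SGD. The steady distribution is therefore wide in the directions where it is sensitive to the data.

In this paper, we turn this observation into a generalization bound. Suppose that all examples have the same Hessian $A$, as the constant-covariance assumption of He and Tao implies, and that the noise has the covariance of the mini-batch gradient. For every data distribution under which $Q_{FT}$ is nondegenerate, we prove that, with probability at least $1-\delta$,
\begin{equation}\label{eq:intro}
R(Q_{FT})\le\hat R(Q_{FT})+\sqrt{\frac{\log(1/\delta)}{2N}}
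+\frac{308\log(e/\delta)}{N}\left(1+3d+\sqrt{\frac{2b}{\eta}\tr(A^{-1})}\right).
\end{equation}
The middle term is Hoeffding's bound for a predictor fixed in advance, so the whole cost of fine-tuning is the last term. Our main result, Theorem \ref{thm:main}, also allows the Hessian to vary between examples, as it does in least squares and in linearized networks.

The results have three consequences.
\begin{itemize}
\item The domain discrepancy is not needed in the steady state. The complexity term and the expected generalization error are $\mathcal O(1/N)$, however far $Q_{FT}$ is from $Q_{PT}$.
\item The dependence of (\ref{eq:intro}) on $N$, $d$, $b/\eta$ and $A$ is optimal up to a universal constant when the diffusion relaxes within one epoch (Theorem \ref{thm:lower}).
\item Choosing a better prior in (\ref{eq:source}) does not give this rate. In one example, (\ref{eq:intro}) is $\mathcal O(N^{-1/2})$, while every distribution-dependent or held-out prior gives $\Omega(N^{-1/4})$ (Theorem \ref{thm:sep}).
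\end{itemize}

\section{Background}

We review the related work on diffusion models, PAC-Bayesian priors and stability.

\textbf{Generalization of SGD.} The Ornstein-Uhlenbeck model is developed by \citet{mandt2017} and combined with PAC-Bayesian theory by \citet{he2019}. \citet{tang2026} recently apply it to learning from human feedback, again through a KL divergence to a prior. For Langevin dynamics with isotropic noise, \citet{mou2018} prove $\mathcal O(1/N)$ stability bounds, and \citet{harel2025} prove an $\tilde{\mathcal O}(1/\sqrt N)$ bound at all times. The closest work is that of \citet{wang2024}. They obtain a fast rate for the steady distribution from the leave-one-out prior of \citet{negrea2019}. That bound holds in expectation, and takes the steady covariance to be isotropic and unaffected by deleting an example. We control the change of a general covariance and obtain a high-probability bound.

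\textbf{PAC-Bayesian priors.} \citet{maurer2004} sharpens the logarithmic term in the bound of \citet{mcallester1999}. \citet{kuzborskij2024} replace the KL divergence by a different divergence to a fixed prior, which can be much smaller. The prior may also depend on the data distribution \citep{catoni2007,lever2013} or on a held-out part of the sample \citep{parrado2012}. These two choices can remove the dependence on $Q_{PT}$, and Theorem \ref{thm:sep} compares our bound with both.

\textbf{Stability.} \citet{rivasplata2018} analyze a Gaussian of fixed covariance centered at a uniformly stable estimator. \citet{dziugaite2018} use differentially private priors. \citet{maurer2024} proves the bound $c+\sqrt{\log(1/\delta)/(2N)}$ when the unnormalized log-density has differences bounded by $c$, together with a sub-Gaussian variant. These conditions are uniform over samples, whereas one example can move our steady distribution arbitrarily far. \citet{feldman2018} show that noise scaled to the empirical variance yields average leave-one-out stability. Their result concerns bounded scalar queries, needs a noise floor and holds in expectation. Their idea is the one-dimensional form of the mechanism used here.

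\section{Notations and preliminaries}

We condition on the pre-training stage, which is independent of the target sample. The sample $S=(z_1,\dots,z_N)$ is drawn i.i.d.\ from a distribution $\mathcal D$. For $J\subset\{1,\dots,N\}$, we write $S\setminus J$ for the sample without the examples indexed by $J$, and $1_J$ for the indicator vector of $J$.

SGD minimizes a training loss $f(\theta,z)$ over $\theta\in\mathbb R^d$. Performance is measured by an arbitrary loss $\ell(\theta,z)\in[0,1]$, such as the classification error or a clipped version of $f$. Boundedness is also needed for (\ref{eq:source}). Both losses are measurable and may depend on the pre-trained model. For a distribution $Q$ on $\mathbb R^d$, put
\[
R(Q)=\E_{\theta\sim Q}\E_{z\sim\mathcal D}\,\ell(\theta,z),\qquad
\hat R(Q)=\frac1N\sum_{j=1}^N\E_{\theta\sim Q}\,\ell(\theta,z_j),
\]
and $\gen(Q)=R(Q)-\hat R(Q)$.

The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. For complex matrices, $U^\top$ is the transpose and $U^*$ is the conjugate transpose. For $A\succ0$, the unique solution $Y$ of $AY+YA=X$ is
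\[
\mathcal L_A(X)=\int_0^\infty e^{-tA}Xe^{-tA}\,dt.
\]

\section{Diffusion process in fine-tuning}

\subsection{Steady distribution}

We state the quadratic model for each example, so that it describes how the steady distribution depends on the sample.

\begin{assumption}\label{as:quad}
Up to a term independent of $\theta$, the training loss is $f(\theta,z)=\frac12\theta^\top H(z)\theta-u(z)^\top\theta$, with $H(z)$ symmetric.
\end{assumption}

Write $H_j=H(z_j)$ and $A=\frac1N\sum_jH_j$. If $A\succ0$, let $\theta_S$ be the empirical minimizer, and put
\[
g_j=\nabla f(\theta_S,z_j),\qquad \hat C=\frac1N\sum_jg_jg_j^\top,\qquad C=C_0+\alpha\hat C.
\]
Here $C_0\succeq0$ and $\alpha\in\{0,1\}$ are fixed. The choice $\alpha=1$, $C_0=0$ gives the covariance of mini-batch sampling. The choice $\alpha=0$ gives a prescribed covariance, such as the population covariance of the gradient.

With $\tau=\eta/b$, fine-tuning is modeled by $d\theta=-A(\theta-\theta_S)\,dt+(\tau C)^{1/2}dW$. Its steady distribution is \citep{mandt2017}
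\begin{equation}\label{eq:lyap}
Q_{FT}=Q_S=\mathcal N(\theta_S,\Sigma),\qquad A\Sigma+\Sigma A=\tau C.
\end{equation}
We call $S$ \emph{regular} if $A\succ0$ and $\Sigma\succ0$. These definitions apply to samples of any size, with the same $\tau$, $C_0$ and $\alpha$. For an irregular or empty sample, we set $Q_S=\mathcal N(0,I)$.

\begin{remark}\label{rem:const}
He and Tao further assume that the gradient is Gaussian, with a covariance that is constant in $\theta$. The covariance of $H(z)\theta-u(z)$ is constant only if $H(z)$ is almost surely constant. Theorem \ref{thm:main} needs neither assumption.
\end{remark}

\begin{remark}
If the loss is quadratic only on a basin chosen independently of $S$, then $f$ is that quadratic. If $S$ selects among countably many basins with fixed weights $\pi_k$ summing to one, a union bound replaces $\delta$ by $\pi_k\delta$ in Theorem \ref{thm:main}.
\end{remark}

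\subsection{Sensitivity to the sample}

The following quantity takes the place of the domain discrepancy.

\begin{definition}[Sample sensitivity]
For a regular sample, let
\begin{gather*}
T_S=\tr(\Sigma^{-1}A^{-1}\hat CA^{-1}),\qquad
r_S=\|\Sigma^{-1/2}\mathcal L_A(\Sigma)\Sigma^{-1/2}\|,\\
\Lambda_S=\frac\tau N\sum_j\Sigma^{1/2}(H_j-A)\,\mathcal L_A(\Sigma^{-1})\,(H_j-A)\Sigma^{1/2}.
\end{gather*}
The sample sensitivity is
\[
\Gamma_S=1+3\alpha d+\sqrt{(1+\|\Lambda_S\|)T_S}+\sqrt{r_S\tr(\Lambda_S)/\tau}.
\]
For an irregular sample, $\Gamma_S=\infty$.
\end{definition}

The number $T_S$ compares the influence of the examples on the minimizer with the width of $Q_S$. The number $r_S$ is a relaxation time. The matrix $\Lambda_S$ measures the variation of the Hessians and vanishes when they coincide. The first two quantities are bounded by the Hessian alone, however ill-conditioned the noise is.

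\begin{lemma}\label{lem:lyap}
For every regular sample,
\[
\tr(\Sigma^{-1}A^{-1}CA^{-1})=\frac2\tau\tr(A^{-1}),\qquad r_S\le2\tr(A^{-1}).
\]
In particular, $T_S\le2\tr(A^{-1})/\tau$ when $\alpha=1$.
\end{lemma}

\section{Generalization analysis of fine-tuning}

\subsection{PAC-Bayesian framework}

We will use $Q_S$ as its own prior. This requires an inequality in which the prior sees the whole sample. Fix a rule that assigns to each finite sample $S$, including the empty one, a distribution $P_S$ with positive density $p_S$.

\begin{definition}[Deletion cost]\label{def:cost}
The pair $(S,Q)$ has deletion cost at most $\beta$ if there are numbers $\iota_j>0$ with $\sum_j\iota_j\le\beta$ and a function $L(w,\theta)$ with the following properties.
\begin{enumerate}
\item[(a)] $L(\cdot,\theta)$ is holomorphic near $\mathbb B=\{w\in\mathbb C^N:\sum_j\iota_j|w_j|\le1\}$.
\item[(b)] $L(1_J,\theta)=\log\big(p_S(\theta)/p_{S\setminus J}(\theta)\big)$ whenever $1_J\in\mathbb B$.
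\item[(c)] $\E_{\theta\sim Q}|L(w,\theta)|\le\sum_j\iota_j|w_j|$ for all $w\in\mathbb B$.
\end{enumerate}
\end{definition}

One may read $w_j$ as the fraction of example $j$ that is deleted, and $\iota_j$ as its influence. The definition concerns only the observed sample. Examples with $\iota_j>1$ are allowed, and nothing is required of the prior after they are deleted.

\begin{lemma}\label{lem:pb}
Fix $\beta>0$, $0<\lambda\le1/(24\beta)$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $Q$ for which $(S,Q)$ has deletion cost at most $\beta$ satisfies
\[
\gen(Q)\le\frac\lambda8+\frac{\KL(Q\|P_S)+\log(1/\delta)}{\lambda N}+\frac{28\beta}N.
\]
\end{lemma}

For the constant rule $P_S=Q_{PT}$, one can take $L=0$ and let $\beta\to0$. This recovers the classical inequality \citep{catoni2007}. For the rule $P_S=Q_S$, the KL term vanishes, and the deletion cost is bounded as follows.

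\begin{lemma}\label{lem:pert}
Let $P_S=Q_S$. Under Assumption \ref{as:quad}, for every regular sample $S$, the pair $(S,Q_S)$ has deletion cost at most $11\Gamma_S$.
\end{lemma}

\subsection{Generalization bound}

\begin{theorem}\label{thm:main}
Suppose Assumption \ref{as:quad} holds, and let $\mathcal D$ be arbitrary. Fix $G\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, if $\Gamma_S\le G$, then
\begin{equation}\label{eq:main}
R(Q_{FT})\le\hat R(Q_{FT})+\sqrt{\frac{\log(1/\delta)}{2N}}+\frac{308\,G\log(e/\delta)}N.
\end{equation}
Moreover, if $S^+$ is an i.i.d.\ sample of size $N+1$, then
\begin{equation}\label{eq:mean}
|\E\gen(Q_{FT})|\le2\,\E\min\left\{1,\frac{11\,\Gamma_{S^+}}{N+1}\right\}.
\end{equation}
\end{theorem}

The theorem combines the probabilistic Lemma \ref{lem:pb} with the deterministic Lemma \ref{lem:pert}. All proofs are in Section \ref{sec:proofs}. The threshold $G$ need not be known in advance.

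\begin{corollary}\label{cor:emp}
Let $n_S=1+\lfloor\log_2\Gamma_S\rfloor$ and $\delta_S=\delta/(n_S(n_S+1))$. With probability at least $1-\delta$, if $S$ is regular, then
\[
R(Q_{FT})\le\hat R(Q_{FT})+\sqrt{\frac{\log(1/\delta_S)}{2N}}+\frac{616\,\Gamma_S\log(e/\delta_S)}N.
\]
\end{corollary}

In the setting of Remark \ref{rem:const}, the threshold is explicit.

\begin{corollary}\label{cor:source}
Suppose $H(z)\equiv A\succ0$.
\begin{enumerate}
\item[(i)] If $\alpha=1$ and $S$ is almost surely regular, then (\ref{eq:intro}) holds with probability at least $1-\delta$.
\item[(ii)] If $\alpha=0$ and $\nabla f(\theta,z)$ is Gaussian with covariance $C_0\succ0$, then (\ref{eq:main}) holds with $G=1+\sqrt{8\tr(A^{-1})/\tau}$, with probability at least $1-\delta-e^{-N/2}$.
\end{enumerate}
\end{corollary}

\begin{remark}
Part (ii) allows $d>N$. For fixed $\tau$ and $A=I$, the bound tends to zero whenever $d=o(N^2)$.
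\end{remark}

\subsection{Optimality of the bound}

\begin{theorem}\label{thm:lower}
Let $N>d$, $A\succ0$ and $\tau N\lambda_{\min}(A)\ge1$. Take $\alpha=1$ and $C_0=0$. Then, up to universal constant factors,
\[
\sup\E|\gen(Q_{FT})|\asymp\frac1{\sqrt N}+\frac{d+\sqrt{\tr(A^{-1})/\tau}}N,
\]
where the supremum is over all $(\mathcal D,f,\ell)$ with $H(z)\equiv A$ for which $S$ is almost surely regular.
\end{theorem}

The condition on $\tau$ says that the relaxation time, $1/(\eta\lambda_{\min}(A))$ steps, is at most one epoch of $N/b$ steps.

We next compare with other priors. If a prior is trained on $N-k$ examples and the bound is evaluated on the other $k$, the deviation term of \citet{mcallester1999} is at least $\sqrt{(\KL+2)/(2k)}$. The bound (\ref{eq:source}) is the case $k=N$.

\begin{theorem}\label{thm:sep}
Let $N>d$, $A\succ0$, $\tau>0$, $\alpha=1$ and $C_0=0$. There is a problem as in Corollary \ref{cor:source}(i) with the following property. For every $1\le k\le N$ and every prior $P$ depending only on $\mathcal D$ and $z_1,\dots,z_{N-k}$, with probability at least $1/2$,
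\[
\frac{\KL(Q_{FT}\|P)+2}k\ge\frac d{32N}.
\]
\end{theorem}

\begin{remark}
Take $A=I$ and $d=\lfloor\sqrt N\rfloor$, with $\tau$ and $\delta$ fixed. Each of these priors gives a deviation term $\Omega(N^{-1/4})$ with probability at least $1/2$. The bound (\ref{eq:intro}) gives $\mathcal O(N^{-1/2})$.
\end{remark}

\subsection{Impact of the domain shifts}

Consider the setting of Corollary \ref{cor:source}(ii), and let $\theta_*$ be the population minimizer. Suppose that there is no domain shift, in the sense that $Q_{PT}=\mathcal N(\theta_*,\Sigma)$. Since $\theta_S$ has mean $\theta_*$ and covariance $A^{-1}CA^{-1}/N$, Lemma \ref{lem:lyap} gives
\[
\sqrt{\frac{\E D}N}=\frac{\sqrt{2\tr(A^{-1})/\tau}}N.
\]
Corollary \ref{cor:source} gives this order, up to an additive $\mathcal O(1/N)$, for every domain shift. Pre-training still matters, because it determines the features and the basin, and hence the empirical risk and the Hessian. The distance traveled from $Q_{PT}$ has no further cost.

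\section{Discussion and future work}

We have shown that the steady distribution of fine-tuning has a complexity term of order $\Gamma_S/N$, and that the resulting rate is sharp for a common Hessian. The results have the following limits.

\begin{itemize}
\item \textbf{Very small noise.} Our bound grows like $\tau^{-1/2}$, while $D$ grows like $\log(1/\tau)$ for fixed $Q_{PT}$. Our constants are also large. Thus (\ref{eq:source}) can be smaller for some parameters, and a union bound allows the better of the two to be used.
\item \textbf{Optimality.} We do not know whether the terms involving $\Lambda_S$, or the factor $\log(e/\delta)$ multiplying $G$, are optimal.
\item \textbf{The diffusion model.} Our results concern the steady distribution (\ref{eq:lyap}), not the discrete iterates. Unlike the proof of (\ref{eq:source}), they use how this distribution is formed from the sample. Lemma \ref{lem:pb} applies to other models once the deletion cost is bounded.
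\end{itemize}

\section{Proofs}\label{sec:proofs}

For a regular sample, we work in coordinates in which $Q_S$ is standard Gaussian. Put
\[
\tA=\Sigma^{-1/2}A\Sigma^{1/2},\qquad \tg_j=\Sigma^{-1/2}g_j,\qquad K_j=\Sigma^{-1/2}(H_j-A)\Sigma^{1/2},
\]
so that $\sum_j\tg_j=0$ and $\sum_jK_j=0$. Let
\[
\Phi(X)=\int_0^\infty e^{-t\tA}Xe^{-t\tA^\top}dt.
\]
This is the inverse of the map $Y\mapsto\tA Y+Y\tA^\top$, and it preserves the positive semidefinite order. With $\tilde C=\Sigma^{-1/2}C\Sigma^{-1/2}$, the definitions give
\begin{equation}\label{eq:white}
\tA+\tA^\top=\tau\tilde C,\qquad\Phi(\tau\tilde C)=I,\qquad\|\Phi(I)\|=r_S.
\end{equation}

\subsection{Proof of Lemma \ref{lem:lyap}}

\begin{proof}
By (\ref{eq:lyap}), $\tau A^{-1}CA^{-1}=\Sigma A^{-1}+A^{-1}\Sigma$. Multiplying by $\Sigma^{-1}$ and taking the trace gives the identity. If $\alpha=1$, then $\hat C\preceq C$, which gives the bound on $T_S$.

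Let $k(t)=e^{-t\tA}$ for $t\ge0$ and $k(t)=e^{t\tA^\top}$ for $t<0$. With $Z=(\tA+i\omega I)^{-1}$, its Fourier transform is
\[
F(\omega)=Z+Z^*=Z(\tA+\tA^\top)Z^*\succeq0.
\]
If $a_1,\dots,a_d$ are the eigenvalues of $A$, then
\[
\|F(\omega)\|\le\tr F(\omega)=\sum_l\frac{2a_l}{a_l^2+\omega^2}\le2\tr(A^{-1}).
\]
In particular, $F$ is integrable, and $\frac1{2\pi}\int F=k(0)=I$. By Plancherel's theorem,
\[
\Phi(I)\preceq\int_{\mathbb R}k(t)k(t)^\top dt=\frac1{2\pi}\int_{\mathbb R}F(\omega)^2d\omega\preceq2\tr(A^{-1})\,I.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:pb}}

We expand an exponential moment over subsets, as in \citet{impagliazzo2010}, and remove each subset from the input of the prior, in the spirit of the moment argument of \citet{dwork2015}. Step 2 is the classical estimate for monomial expansions on $\ell_1$ \citep{ryan1987}, whose proof we include.

\begin{proof}
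\emph{Step 1: an exponential identity.} Define
\[
e_j(\theta)=\frac{\exp(-\lambda\ell(\theta,z_j))}{\E_z\exp(-\lambda\ell(\theta,z))}\in[e^{-\lambda},e^\lambda]
\]
and the nonnegative random variable
\[
\mathcal W=\sum_Je^{-\lambda(N-|J|)}\int\prod_{j\in J}\big(e_j(\theta)-e^{-\lambda}\big)\,p_{S\setminus J}(\theta)\,d\theta.
\]
For fixed $\theta$, the variables $e_j(\theta)$ with $j\in J$ have mean one and are independent of each other and of $S\setminus J$. Hence
\[
\E\mathcal W=\sum_Je^{-\lambda(N-|J|)}(1-e^{-\lambda})^{|J|}=1,
\]
and $\mathcal W\le1/\delta$ with probability at least $1-\delta$. Fix a sample in this event.

Let $J_\theta$ contain each $j$ independently with probability $1-e^{-\lambda}/e_j(\theta)$, and put $\bar p(\theta)=\E_{J_\theta}\,p_{S\setminus J_\theta}(\theta)$. Then $\mathcal W=\int\bar p\prod_je_j\,d\theta$. We may assume that $\KL(Q\|P_S)<\infty$. Jensen's inequality gives
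\[
\log\mathcal W\ge\sum_j\E_Q\log e_j-\KL(Q\|P_S)-\E_Q\log(p_S/\bar p).
\]
By Hoeffding's lemma, $\sum_j\E_Q\log e_j\ge\lambda N\gen(Q)-N\lambda^2/8$. It remains to prove that
\begin{equation}\label{eq:goal}
\E_Q\log(p_S/\bar p)\le28\lambda\beta.
\end{equation}

\emph{Step 2: a bound for all subsets of a set.} Expand $L(w,\theta)=\sum_\nu c_\nu(\theta)w^\nu$ over multi-indices $\nu$. Property (b) gives $c_0=0$. For $|\nu|=n\ge1$, the polydisc with radii $\nu_j/(n\iota_j)$ lies in $\mathbb B$. Cauchy's formula and property (c) give
\[
\E_Q|c_\nu|\le\frac{n^n}{\prod_j\nu_j^{\nu_j}}\,\iota^\nu\le e^n\frac{n!}{\nu!}\,\iota^\nu.
\]
For a set $J'$, put
\[
x(J')=\sum_{j\in J'}\iota_j,\qquad\Omega_{J'}(\theta)=\sum_{\operatorname{supp}\nu\subset J'}|c_\nu(\theta)|.
\]
If $x(J')\le1/6$, the multinomial theorem gives
\[
\E_Q\Omega_{J'}\le\sum_{n\ge1}(e\,x(J'))^n\le5x(J').
\]
For such a set and every $J\subset J'$, the series converges at $1_J$. Thus $p_{S\setminus J}\ge p_S\,e^{-\Omega_{J'}}$ by (b).

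\emph{Step 3: coupling.} Let $J'$ contain each $j$ independently with probability $1-e^{-2\lambda}$. Its law does not depend on $\theta$, and for each $\theta$ there is a coupling with $J_\theta\subset J'$. Let $\mathcal G$ be the event $x(J')\le1/6$. Since $\E x(J')\le2\lambda\beta$, we have $\Pr(\mathcal G^c)\le12\lambda\beta\le1/2$. By Step 2 and Jensen's inequality,
\[
\bar p(\theta)\ge p_S(\theta)\Pr(\mathcal G)\exp\big(-\E[\Omega_{J'}(\theta)\mid\mathcal G]\big).
\]
Now $-\log(1-u)\le3u/2$ on $[0,1/2]$, and $\E[x(J')\mid\mathcal G]\le\E x(J')$. Therefore
\[
\E_Q\log(p_S/\bar p)\le-\log\Pr(\mathcal G)+5\,\E[x(J')\mid\mathcal G]\le18\lambda\beta+10\lambda\beta,
\]
which is (\ref{eq:goal}).
\end{proof}

\subsection{Proof of Lemma \ref{lem:pert}}

Deleting examples changes the Hessian, the minimizer and every remaining gradient. We follow these changes through (\ref{eq:lyap}) in a norm adapted to $\Phi$, which avoids condition numbers.

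\begin{proof}
\emph{Step 1: the norm.} For a complex matrix $U$ with $d$ rows, let
\[
\nm U^2=\tr\Phi(UU^*)=\int_0^\infty\|e^{-t\tA}U\|_F^2\,dt.
\]
This is a norm, and $\nm{UY}\le\nm U\|Y\|$. Consider the operator $\mathcal I_Uh=\int_0^\infty e^{-t\tA}Uh(t)\,dt$ on square-integrable functions. It satisfies $\mathcal I_U\mathcal I_V^*=\Phi(UV^*)$. Its Hilbert-Schmidt norm is therefore $\nm U$, and its operator norm is $\|\Phi(UU^*)\|^{1/2}$. As $\tA$ is real, it follows that
\begin{equation}\label{eq:cs}
\|\Phi(UV^\top)\|_F\le\nm U\,\|\Phi(VV^*)\|^{1/2}\le\nm U\nm V.
\end{equation}
Also $\tA^{-1}U=2\int_0^\infty e^{-t\tA}(e^{-t\tA}U)\,dt$. Applying $\mathcal I_I$ to each column gives
\begin{equation}\label{eq:inv}
\|\tA^{-1}U\|_F\le2\sqrt{r_S}\,\nm U.
\end{equation}
The definition of $\Lambda_S$ gives, for $x\in\mathbb C^d$,
\begin{equation}\label{eq:Lam}
\frac\tau N\sum_j\nm{K_jx}^2=x^*\Lambda_Sx,\qquad\frac\tau N\sum_j\nm{K_j}^2=\tr\Lambda_S.
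\end{equation}
Finally, by (\ref{eq:white}), the matrix $M_0=\alpha\tau\Phi(\frac1N\sum_j\tg_j\tg_j^\top)$ satisfies $0\preceq M_0\preceq\alpha I$.

\emph{Step 2: the influences.} Put $\kappa=1+\|\Lambda_S\|$ and
\begin{align*}
\gamma_{j0}&=1+\alpha d,&\gamma_{j1}&=\alpha\tau\big(\nm{\tg_j}^2+\nm{K_j}^2/\kappa\big),\\
\gamma_{j2}&=\sqrt\kappa\,|\tA^{-1}\tg_j|,&\gamma_{j3}&=\sqrt{r_S}\,\nm{K_j}.
\end{align*}
The average of $\gamma_{j1}$ over $j$ is $\tr M_0+\alpha\tr(\Lambda_S)/\kappa\le2\alpha d$. By the Cauchy-Schwarz inequality, the averages of $\gamma_{j2}$ and $\gamma_{j3}$ are at most $\sqrt{\kappa T_S}$ and $\sqrt{r_S\tr(\Lambda_S)/\tau}$. Hence the numbers $\iota_j=\frac{11}N\sum_{l=0}^3\gamma_{jl}$ satisfy $\sum_j\iota_j\le11\Gamma_S$.

Let $w\in\mathbb B$, so that $\sum_j|w_j|\le N/11$. Define
\[
v_j=\frac{w_j}{N-\sum_kw_k},\qquad v_0=\sum_{j=1}^Nv_j,\qquad
\pi_j=\frac{1-w_j}{N-\sum_kw_k}=\frac{1+v_0}N-v_j.
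\]
The weights $\pi_j$ sum to one. For $w=1_J$, they are uniform on $S\setminus J$. Put $y_l=\sum_j|v_j|\gamma_{jl}$ and $y=y_0+y_1+y_2+y_3$. Since $|v_j|\le11|w_j|/(10N)$,
\begin{equation}\label{eq:y}
10y\le\sum_j\iota_j|w_j|\le1.
\end{equation}

\emph{Step 3: the minimizer.} In our coordinates the weighted Hessian is $\tA-E$, where $E=\sum_jv_jK_j$. By (\ref{eq:inv}), $\|\tA^{-1}E\|\le2y_3\le1/5$. The weighted gradient vanishes at $\theta_S+\Sigma^{1/2}m$, where
\[
m=(\tA-E)^{-1}\sum_jv_j\tg_j.
\]
Thus $\mu=\sqrt\kappa\,|m|$ satisfies $\mu\le\frac54y_2\le\frac18$.

\emph{Step 4: the gradient covariance.} At this point the gradient of example $j$, multiplied by $\Sigma^{-1/2}$, is $h_j+\tA m$ with $h_j=\tg_j+K_jm$. The common summand $\tA m$ does not affect the covariance. The weighted covariance is therefore
\[
\hat C_w=\sum_j\pi_jh_jh_j^\top-hh^\top,\qquad h=\sum_j\pi_jh_j=-\sum_jv_jh_j.
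\]
Put $M_1=\alpha\tau\Phi(\frac1N\sum_jh_jh_j^\top)$ and $\Delta=\alpha\tau\Phi(\hat C_w)-M_0$. Then
\[
\Delta=(M_1-M_0)+v_0M_1-\alpha\tau\Phi\Big(\sum_jv_jh_jh_j^\top+hh^\top\Big).
\]
We bound the three terms in turn.

Let $U$ and $V$ have columns $\sqrt{\alpha\tau/N}\,K_jm$ and $\sqrt{\alpha\tau/N}\,\tg_j$. Then $\nm U\le\mu$ by (\ref{eq:Lam}), and $\Phi(VV^*)=M_0\preceq I$. By (\ref{eq:cs}),
\[
\|M_1-M_0\|_F=\|\Phi(UV^\top+VU^\top+UU^\top)\|_F\le2\mu+\mu^2\le3y_2.
\]
In particular, $\|M_1\|_F\le\alpha d+1$, so $\|v_0M_1\|_F\le y_0$. For the third term, the Cauchy-Schwarz inequality gives
\[
\alpha\tau\nm{h_j}^2\le(1+\mu^2)\gamma_{j1},\qquad\nm h^2\le y_0\sum_j|v_j|\nm{h_j}^2.
\]
By (\ref{eq:cs}), its Frobenius norm is at most $(1+y_0)(1+\mu^2)y_1\le2y_1$. Altogether,
\[
\|\Delta\|_F\le y_0+2y_1+3y_2.
\]

\emph{Step 5: the steady covariance.} Write the new covariance as $\Sigma^{1/2}(I+X)\Sigma^{1/2}$. Its Lyapunov equation is
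\[
(\tA-E)(I+X)+(I+X)(\tA-E)^\top=\tau\Sigma^{-1/2}C_0\Sigma^{-1/2}+\alpha\tau\hat C_w.
\]
Applying $\Phi$ shows that this is equivalent to
\[
X=\Delta+\Psi(I+X),\qquad\Psi(Y)=\Phi(EY+YE^\top).
\]
By (\ref{eq:cs}) with $V=I$, we have $\|\Psi(Y)\|_F\le2\sqrt{r_S}\nm E\|Y\|\le2y_3\|Y\|$. Hence $\Psi$ has norm at most $1/5$ for $\|\cdot\|_F$. The equation has a unique solution, which is symmetric and satisfies
\[
\|X\|_F\le\tfrac54(\|\Delta\|_F+2y_3)\le4y\le\tfrac25.
\]

\emph{Step 6: the density ratio.} With $\xi=\Sigma^{-1/2}(\theta-\theta_S)$, define
\[
L(w,\theta)=\tfrac12\tr\log(I+X)+\tfrac12(\xi-m)^\top(I+X)^{-1}(\xi-m)-\tfrac12\xi^\top\xi,
\]
where the logarithm is given by its power series. The quantities $m$ and $X$ are rational in $w$. The inequalities that make the inverses and the logarithm well defined are strict on $\mathbb B$. This proves (a).

Let $w=1_J\in\mathbb B$. Then $S\setminus J$ is nonempty. The symmetric matrices $A-s\sum_jv_j(H_j-A)$ are invertible for $0\le s\le1$ by Step 3, so they are positive definite. Also $I+X\succ0$. Thus $S\setminus J$ is regular and
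\[
Q_{S\setminus J}=\mathcal N\big(\theta_S+\Sigma^{1/2}m,\ \Sigma^{1/2}(I+X)\Sigma^{1/2}\big).
\]
This proves (b).

For (c), put $Y=(I+X)^{-1}-I$. Then $\|I+Y\|\le\frac53$, $\|Y\|_F\le\frac53\|X\|_F$, and
\[
L=\tfrac12(\xi^\top Y\xi-\tr Y)+\tfrac12\tr\big(\log(I+X)+Y\big)-m^\top(I+Y)\xi+\tfrac12m^\top(I+Y)m.
\]
Under $Q_S$, the vector $\xi$ is standard Gaussian, so $\E|\xi^\top Y\xi-\tr Y|^2=2\|Y\|_F^2$. In the second term the linear parts cancel, and
\[
\big|\tr\big(\log(I+X)+Y\big)\big|\le\sum_{n\ge2}\|X\|_F^n\le\tfrac23\|X\|_F.
\]
Consequently,
\[
\E_{Q_S}|L|\le\Big(\frac5{3\sqrt2}+\frac13\Big)\|X\|_F+\frac53\Big(|m|+\frac{|m|^2}2\Big)\le7y+3y.
\]
Together with (\ref{eq:y}), this proves (c).
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and its corollaries}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $u=\log(1/\delta)$, $\beta=11G$ and $\lambda=\min\{\sqrt{8u/N},1/(24\beta)\}$. Apply Lemmas \ref{lem:pb} and \ref{lem:pert} with $Q=P_S=Q_S$. With probability at least $1-\delta$, if $\Gamma_S\le G$, then
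\[
\gen(Q_S)\le\frac\lambda8+\frac u{\lambda N}+\frac{28\beta}N\le\sqrt{\frac u{2N}}+\frac{(24u+28)\beta}N.
\]
This gives (\ref{eq:main}).

For (\ref{eq:mean}), we use the standard leave-one-out argument \citep{bousquet2002}. Let $Q^{-j}=Q_{S^+\setminus\{j\}}$. By exchangeability,
\[
\E\gen(Q_S)=\E\big[\E_{Q^{-1}}\ell(\theta,z_1)-\E_{Q^{-2}}\ell(\theta,z_1)\big].
\]
The triangle inequality for the total variation distance gives
\[
|\E\gen(Q_S)|\le\frac2{N+1}\,\E\sum_j\mathrm{TV}(Q_{S^+},Q^{-j}).
\]
Suppose $S^+$ is regular, and take $\iota_j$ and $L$ from Lemma \ref{lem:pert}. If $\iota_j\le1$, then
\[
\mathrm{TV}(Q_{S^+},Q^{-j})=\E_{Q_{S^+}}\big(1-e^{-L(1_{\{j\}},\theta)}\big)_+\le\iota_j.
\]
The same bound is trivial if $\iota_j>1$. For every $S^+$, the sum is therefore at most $\min\{N+1,11\Gamma_{S^+}\}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:emp}]
Apply Theorem \ref{thm:main} with $G=2^n$ and confidence parameter $\delta/(n(n+1))$ for all $n\ge1$. These parameters sum to $\delta$, and $\Gamma_S\le2^{n_S}\le2\Gamma_S$.
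\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:source}]
Here $\Lambda_S=0$, so (i) follows from Lemma \ref{lem:lyap}. In (ii), $\Gamma_S=1+\sqrt{T_S}$ and $\Sigma$ is deterministic. Put $T=2\tr(A^{-1})/\tau$. By Lemma \ref{lem:lyap}, $NT_S/T$ is a convex combination of $\chi^2_{N-1}$ variables. Jensen's inequality gives $\E e^{NT_S/(4T)}\le2^{(N-1)/2}$. Hence $\Pr(T_S>4T)\le e^{-N}2^{N/2}\le e^{-N/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
For the upper bound, apply (\ref{eq:intro}) to $\ell$ and $1-\ell$, and integrate the tails.

For the lower bound, rotate so that $A=\operatorname{diag}(a_1,\dots,a_d)$, and take $f(\theta,z)=\frac12(\theta-z)^\top A(\theta-z)$. Let $\bar z$ be the sample mean and $V=\frac1N\sum_j(z_j-\bar z)(z_j-\bar z)^\top$. Then
\begin{equation}\label{eq:loc}
\theta_S=\bar z,\qquad\hat C=AVA,\qquad\Sigma_{il}=\frac{\tau a_ia_l}{a_i+a_l}V_{il}.
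\end{equation}
If $z$ has a density, then $S$ is almost surely regular, because $N>d$. We give one construction for each term.

\emph{The term $N^{-1/2}$.} Take $z\sim\mathcal N(0,I)$, and let $\ell$ indicate that the first coordinate of $z$ is positive. Then $2N\gen(Q_S)$ is a sum of $N$ independent signs. Its second moment is $N$ and its fourth moment is at most $3N^2$. H\"older's inequality gives $\E|\gen(Q_S)|\ge1/(2\sqrt{3N})$.

\emph{The trace term.} Keep $z\sim\mathcal N(0,I)$. Put $s=\tr(A^{-1})$, $\sigma^2=4\tau s$, and
\[
\ell(\theta,z)=\tfrac12-\tfrac12\sin(z^\top A^{-1}\theta/\sigma).
\]
By symmetry, $R(Q_S)=1/2$. Write $\theta=\bar z+\Sigma^{1/2}\xi$ with an independent standard Gaussian $\xi$, and put
\[
X=\bar z^\top A^{-1}\theta/\sigma,\qquad Y=(z_1-\bar z)^\top A^{-1}\theta/\sigma.
\]
The centered sample is independent of $\bar z$. Changing its sign preserves the joint law, fixes $X$ and negates $Y$. Hence
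\[
\E\gen(Q_S)=\tfrac12\E\sin(X+Y)=\tfrac12\E[\sin X\cos Y].
\]
The assumption on $\tau$ gives $\tr(A^{-2})\le\tau Ns$ and $s/\tau\le dN\le N^2$. Thus $\mu=\E X=\sqrt{s/\tau}/(2N)$ is at most $1/2$. By (\ref{eq:loc}),
\[
\sigma^2\operatorname{Var}X=\frac{2\tr(A^{-2})}{N^2}+\frac{\E\tr(A^{-1}\Sigma A^{-1})}N\le\frac{2\tau s}N+\frac{\tau s}{2N},
\]
so $\operatorname{Var}X\le5/(8N)$.

The matrix $NV$ is Wishart with $N-1$ degrees of freedom. Hence $\E V\preceq I$, $\E V_{ii}^2\le1$, and $\E V_{il}^2\le1/N$ for $i\ne l$. Using exchangeability and $4/(a_i+a_l)\le1/a_i+1/a_l$, we get
\begin{align*}
\sigma^2\E Y^2=\E[\theta^\top A^{-1}VA^{-1}\theta]
&\le\frac{\tr(A^{-2})}N+\tau\sum_{i,l}\frac{\E V_{il}^2}{a_i+a_l}\\
&\le\tau s+\frac{\tau s}2+\frac{\tau sd}{2N}\le2\tau s.
\end{align*}
So $\E\cos Y\ge1-\E Y^2/2\ge3/4$. Since $\sin\mu\ge23\mu/24$,
\[
\E\gen(Q_S)\ge\frac12\Big(\frac34\sin\mu-\E|X-\mu|\Big)\ge\frac{\sqrt{s/\tau}}{6N}-\frac2{5\sqrt N}.
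\]

\emph{The term $d/N$.} Each example now carries a class $c\in\{0,\dots,d\}$, and each class $i\ge1$ has probability $1/(4N)$. Let $z\sim\mathcal N(\mathbf e_c,\varepsilon^2I)$, where $\mathbf e_0=0$ and $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis. Let $U_S$ be the set of nonzero classes that occur in $S$, and put $U(\theta)=\{i:|\theta_i|>\sqrt\varepsilon\}$.

By (\ref{eq:loc}), $\theta_i\sim\mathcal N(\bar z_i,\tau a_iV_{ii}/2)$ under $Q_S$. Condition on the classes and let $\varepsilon\to0$. If $i\notin U_S$, the law of $\theta_i/\varepsilon$ does not depend on $\varepsilon$. If $i\in U_S$, then $\theta_i$ converges in law to a possibly degenerate Gaussian with positive mean, which has no atom at zero. Therefore
\begin{equation}\label{eq:decode}
\Pr(U(\theta)=U_S)\to1\qquad(\varepsilon\to0).
\end{equation}
Let $\ell$ indicate that $c\ge1$ and $c\notin U(\theta)$. Then $\E\hat R(Q_S)\to0$, while
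\[
\E R(Q_S)\to\frac d{4N}\Big(1-\frac1{4N}\Big)^N\ge\frac{3d}{16N}.
\]
The supremum is at least each of the three lower bounds. A positive linear combination of them gives the result.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sep}}

\begin{proof}
Use the last construction above, which did not need the assumption on $\tau$. Let $\mathcal A_S=\{\theta:U(\theta)=U_S\}$. By (\ref{eq:decode}), we can fix $\varepsilon$ so that $Q_S(\mathcal A_S)\ge1/2$ with probability at least $19/20$.

Let $M$ be the number of nonzero classes absent from the first $N-k$ examples. Since $\E(d-M)\le d/4$, Markov's inequality gives $M\ge d/4$ with probability at least $2/3$.

Condition on these examples, and consider a possible value of $U_S$ that contains $n$ of the $M$ absent classes. To produce it, the last $k$ examples must avoid $M-n$ specified classes and include $n$ others. Given the avoidance, each remaining nonzero class has probability at most $1/(4N-d)\le1/(3N)$. The value therefore has conditional probability at most
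\[
\Big(1-\frac{M-n}{4N}\Big)^k\Big(\frac k{3N}\Big)^n\le e^{-k(M-n)/(4N)}\,3^{-n}\le e^{-kM/(4N)}.
\]
The prior $P$ is fixed under this conditioning, and distinct values of $U_S$ give disjoint sets $\mathcal A_S$. Thus the conditional mean of $P(\mathcal A_S)$ is at most $e^{-kM/(4N)}$. By Markov's inequality, $P(\mathcal A_S)\le10e^{-kM/(4N)}$ with probability at least $9/10$.

All three events hold with probability at least $1-\frac1{20}-\frac13-\frac1{10}>\frac12$. On their intersection, the data-processing inequality gives
\[
\KL(Q_S\|P)\ge Q_S(\mathcal A_S)\log\frac1{P(\mathcal A_S)}-\log2\ge\frac{kd}{32N}-\frac{\log10}2-\log2\ge\frac{kd}{32N}-2.\qedhere
\]
\end{proof}

\end{document}
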